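# A SHORT PROOF OF THE CONVOLUTION THEOREM FOR ESTIMATORS OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

Beran proved that the limit law of a regular estimator of a continuous cdf on $[0,1]$ has the law of the Brownian bridge as a convolution factor in $C[0,1]$. A short, self-contained proof is given. On each finite partition of $[0,1]$, one change in the order of integration yields an exact convolution, with an explicit second factor. Refining the partition gives the theorem.

**1. Introduction.** Suppose that a continuous cdf $F$ on $[0,1]$, with $F(0)=0$, is to be estimated from independent observations $X_1,\dots,X_n$. The error of the sample cdf, multiplied by $n^{1/2}$, converges in distribution to $B=B^\circ\circ F$, where $B^\circ$ is the standard Brownian bridge. Beran (1977), extending a parametric theorem of Hájek (1970), showed that the limiting error of any regular estimator is distributed as $B$ plus independent noise. How little is needed to prove this?

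The known proofs of such theorems, reviewed by Janssen and Ostrovski (2013), first pass to a limit under local alternatives. They then extract the convolution in one of three ways.

The first is Bickel's (see Roussas (1972)), and is the one Beran used. It continues a characteristic function analytically in the local parameter, and must then identify the remaining factor as the transform of a distribution. The second averages over the local parameter, by means of increasingly diffuse priors, an invariant mean or a fixed point theorem. Versions appear in Hájek (1970), Le Cam (1994), van der Vaart and Wellner (1996), and van den Heuvel and Klaassen (1999). The third, due to Janssen and Ostrovski, uses sufficiency, bounded completeness and Basu's theorem.

In Section 2 this whole stage is replaced by a single application of Tonelli's theorem, equation (2.6). The likelihood ratio is already a multiple of a normal density in the local parameter, so one would like simply to integrate it with respect to Lebesgue measure. The obstacle is that the resulting measure has infinite mass. We remove the obstacle by inserting a probability density evaluated at the *estimator*, instead of at the parameter. Regularity then makes the mass exactly one, and the normal density is left intact.

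**2. The main result.** Suppose that $F$ has density $f$ with respect to a measure $\mu$ on $[0,1]$. Write $\mathscr C(f)$ for the class of sequences $\{f_n\}$ of $\mu$-densities satisfying

$$
n^{1/2}(f_n^{1/2}-f^{1/2})\to\delta\quad\text{in }L_2(\mu) \tag{2.1}
$$

for some $\delta$ orthogonal to $f^{1/2}$, and write $F_n$ for the cdf of $f_n$. An estimator $\hat F_n$ is a measurable function of $(X_1,\dots,X_n)$ with values in $C[0,1]$.

DEFINITION. The estimator $\hat F_n$ is regular at $f$, with limit law $\mathscr D$, if the following holds for every $\{f_n\}\in\mathscr C(f)$: when $X_1,\dots,X_n$ are i.i.d. with density $f_n$, the law of $n^{1/2}(\hat F_n-F_n)$ converges weakly in $C[0,1]$ to $\mathscr D$.

THEOREM (Beran (1977)). *Let $F$ be continuous and let $\hat F_n$ be regular at $f$, with limit law $\mathscr D$. Then $\mathscr D=\mathscr D_B*\mathscr D_1$, where $\mathscr D_B$ is the law of $B$ and $\mathscr D_1$ is a probability distribution on $C[0,1]$ which, for the given estimator, depends only on $f$.*

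Besides the law of large numbers and the finite-dimensional central limit theorem, we use two general facts about weak convergence (Billingsley (1968), Sections 5 and 6). One is Prohorov's theorem: a family of laws on a complete separable metric space is tight if and only if it is relatively compact. The other is that expectations converge when uniformly integrable random variables converge in distribution.

Fix $k\ge2$ and choose $0=x_0<x_1<\dots<x_k=1$ with $F(x_j)=j/k$. Let $V$ be the $(k-1)$-dimensional space of functions $\ell\circ F$, where $\ell$ is linear on each interval $[(j-1)/k,\,j/k]$ and $\ell(0)=\ell(1)=0$. For $s\in C[0,1]$, let $\pi s$ be the member of $V$ that agrees with $s$ at $x_1,\dots,x_{k-1}$. The map $\pi$ is linear and continuous, and $\pi h=h$ for $h\in V$.

For $h\in V$, let $\dot h$ be the step function equal to $k[h(x_j)-h(x_{j-1})]$ on $(x_{j-1},x_j]$. Then $h(x)=\int_0^x\dot h\,dF$, and in particular $\int\dot h\,dF=0$. Give $V$ the inner product $\langle g,h\rangle=\int\dot g\dot h\,dF$, with corresponding norm $|h|$, Lebesgue measure $dh$ and standard normal density $p(h)=c_k\exp(-\tfrac12|h|^2)$.

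The increments of $B$ over the $k$ cells have covariances $k^{-1}1_{\{i=j\}}-k^{-2}$. Hence $\langle h,\pi B\rangle$ is centered normal with variance $\int\dot h^2\,dF-(\int\dot h\,dF)^2=|h|^2$. That is, $\pi B$ has density $p$.

The following lemma expresses regularity in the limit. It is an instance of Le Cam's third lemma, but for step functions it is quickly proved directly.

LEMMA. *Under the hypotheses of the theorem, there is a random element $(S,Z)$ of $C[0,1]\times V$ such that $S$ has law $\mathscr D$ and*

$$
E\,w(S)=E\Big[w(S-h)\,\frac{p(Z-h)}{p(Z)}\Big] \tag{2.2}
$$

*for every $h\in V$ and every bounded continuous function $w$ on $C[0,1]$.*

PROOF. Let the $X_i$ be i.i.d. with density $f$. Put $S_n=n^{1/2}(\hat F_n-F)$, and define $Z_n\in V$ by requiring that $\langle h,Z_n\rangle=n^{-1/2}\sum_{i=1}^n\dot h(X_i)$ for all $h\in V$. The law of $S_n$ converges to $\mathscr D$ by regularity, and $Z_n$ is asymptotically standard normal by the central limit theorem. The pairs $(S_n,Z_n)$ are therefore tight. Let $(S,Z)$ be their limit in distribution along some subsequence.

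Fix $h\in V$. For large $n$, the function $f_n=(1+n^{-1/2}\dot h)f$ is a density with cdf $F+n^{-1/2}h$; put $f_n=f$ for the other $n$. Since $\dot h$ is bounded, (2.1) holds with $\delta=\tfrac12\dot hf^{1/2}$. Regularity thus gives

$$
E[w(S_n-h)\Lambda_n]\to E\,w(S),\qquad\text{where }\ \Lambda_n=\prod_{i=1}^n[1+n^{-1/2}\dot h(X_i)]. \tag{2.3}
$$

By Taylor's formula and the law of large numbers,

$$
\begin{aligned}
\log\Lambda_n&=\langle h,Z_n\rangle-\frac1{2n}\sum_{i=1}^n\dot h^2(X_i)+O(n^{-1/2})\\
&=\log\frac{p(Z_n-h)}{p(Z_n)}+o_P(1).
\end{aligned} \tag{2.4}
$$

Along the subsequence, $w(S_n-h)\Lambda_n$ therefore converges in distribution to $w(S-h)p(Z-h)/p(Z)$. These variables are uniformly integrable, because

$$
E\Lambda_n^2=(1+|h|^2/n)^n\le\exp(|h|^2). \tag{2.5}
$$

Hence (2.3) implies (2.2). ∎

PROOF OF THE THEOREM. Let $u\ge0$ be bounded and continuous on $C[0,1]$. For each $h\in V$, apply (2.2) to $w(s)=u(s)\,p(\pi s+h)$, for which $w(S-h)=u(S-h)\,p(\pi S)$. By Tonelli's theorem,

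$$
\begin{aligned}
E\,u(S)&=\int_V E\big[u(S)\,p(\pi S+h)\big]\,dh\\
&=\int_V E\Big[u(S-h)\,p(\pi S)\,\frac{p(Z-h)}{p(Z)}\Big]\,dh\\
&=E\Big[\frac{p(\pi S)}{p(Z)}\int_V u(S-Z+y)\,p(y)\,dy\Big].
\end{aligned} \tag{2.6}
$$

The first line holds because $p$ integrates to one, and the last follows from the substitution $y=Z-h$. The case $u=1$ shows that

$$
Q_k(A)=E\Big[\frac{p(\pi S)}{p(Z)}\,1_A(S-Z)\Big] \tag{2.7}
$$

defines a probability distribution on $C[0,1]$. Let $T_k$ have law $Q_k$ and be independent of $B$. Since $\pi B$ has density $p$, equation (2.6) states that $\pi B+T_k$ has law $\mathscr D$.

Now write $\pi_k$ for $\pi$ and let $k\to\infty$. The process $\pi_kB$ is the polygonal interpolant of $B^\circ$ at the points $j/k$, composed with $F$. It converges uniformly to $B$, because $B^\circ$ has continuous paths. Thus

$$
T_k=(\pi_kB+T_k)-\pi_kB
$$

is a difference of two tight sequences, and so is tight. Choose a subsequence along which $Q_k$ converges weakly to a distribution $\mathscr D_1$. By independence, the law of $\pi_kB+T_k$ converges along it to $\mathscr D_B*\mathscr D_1$. That law is $\mathscr D$ for every $k$, so $\mathscr D=\mathscr D_B*\mathscr D_1$. Finally, $\mathscr D_1$ was constructed from sampling under $f$ alone, and involves no choice of a sequence in $\mathscr C(f)$. ∎

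The choices of partitions and subsequences do not affect $\mathscr D_1$. Indeed, the finite-dimensional characteristic functions of $B$ have no zeros, so the factor is unique. Bickel's method also identifies $\mathscr D_1$ as the limit law of the normalized difference between $\hat F_n$ and the interpolated sample cdf. That refinement is not part of the theorem and is not proved here. By not relying on it, the proof avoids Donsker's theorem.

The closest earlier argument known to us is that of van der Vaart and Wellner (1996, Theorem 3.11.2). We follow its outline: establish (2.2) on a finite-dimensional subspace, integrate over $h$, and finish by tightness. There, $h$ is integrated against a normal prior with covariance $\lambda^{-1}I$. Completing the square gives a normal factor whose covariance $(1+\lambda)^{-1}I$ is too small, and a further limit $\lambda\downarrow0$ is needed to correct it. In (2.6) there is no prior, no square to complete and no such limit. That step uses only the fact that $p$ is a bounded, continuous, positive density.

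The device of inserting a function of integral one and reversing the order of integration is familiar from the uniqueness proof for Haar measure and from the theory of Palm measures (Mecke (1967)). The contribution of this note is its use in (2.6), which we have not seen in earlier proofs of the convolution theorem.
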